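# Multi-stage capacity planning with a fixed number of resources needs only quasi-polynomially many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ahmed (2009) solved multi-stage capacity planning to within the price of one unit of each resource, starting from a linear program on the entire scenario tree. We show that for a fixed number of resources very little of the tree has to be seen. More generally, consider a $T$-stage convex stochastic program with $d$ state variables, whose states, stage costs and Lipschitz constants are bounded by $\Gamma$. The data may be arbitrarily dependent and are accessed through a conditional simulator. We construct a policy with total expected error $\varepsilon$ from $\exp((\log(4T\Gamma/\varepsilon))^{C_d})$ simulator calls, where $C_d$ depends only on $d$. For capacity planning with bounded data and penalized shortages, this gives an integer policy whose gap exceeds the Huang–Ahmed bound by at most $\varepsilon$, and it brackets the value of multi-stage stochastic programming (VMS) to the same accuracy. The bounds count samples, not arithmetic operations.

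**Key words:** multi-stage stochastic programming, capacity planning, sample complexity, analysis of algorithms.

## 1 Introduction

A capacity plan that can be revised as demand unfolds may be much cheaper than one fixed in advance. Huang and Ahmed (2009) called the difference the VMS, and asked for estimates of it that do not require solving the multi-stage model. They also rounded the linear relaxation of that model at a loss independent of the scenario tree. In their experiments the method broke down at the relaxation, which grows exponentially with the horizon. Later analyses of the VMS (Basciftci et al. (2019), Yu and Shen (2024)) also work on an explicit tree.

Sampling has not removed this obstacle. Sampled trees have a number of scenarios exponential in $T$ (Shapiro and Nemirovski (2005), Swamy and Shmoys (2012)), and for sample average approximation this is unavoidable (Reaiche (2016)). The bounds for dynamic stochastic approximation (Lan and Zhou (2021)) and multilevel estimators (Şen et al. (2026)) are also exponential in $T$. Polynomial bounds in fixed dimension are known under stagewise independence (cf. Leclère (2026)).

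The closest results allow arbitrary dependence and evaluate an iterative method only at the nodes where it is needed. Chen and Goldberg (2018) did this for optimal stopping, with $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ samples. Zhang and Jaillet (2025), for convex programs, and Cetin et al. (2025), for packing, reach total error $\varepsilon T$ at a cost exponential in a power of $1/\varepsilon$. For a constant total error, all bounds that we know of for convex programs with dependent data are exponential in $T$, even in fixed dimension.

We prove that in every fixed state dimension, with bounded Lipschitz costs, quasi-polynomially many samples in $T$ and $1/\varepsilon$ suffice. The proof is guided by the single-resource substructure of Huang and Ahmed. An error in a future value function either dies out as it is propagated backward, or it persists. If it persists, there is a random direction in which the state can be carried forward cheaply and at a slowly changing price, like a single durable resource. We find such directions, price them out, and are left with a program of dimension $d-1$.

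## 2 Model development

### 2.1 The capacity planning model

The data follow a finite scenario tree with $T$ stages, root $1$ and arbitrary branching. Given a node already seen, a *simulator* returns an independent random child together with its data. We write $t_n$ for the stage of node $n$, $\mathcal P(n)$ for the path to it, and $\mathbb E_n$ for conditional expectation. With $I$ resources, the model of Huang and Ahmed is

$$v^{MS}=\min_{\mathbf x_n\in\mathbb Z_+^I}\ \mathbb E\sum_n\Big[\mathbf a_n^\top\mathbf x_n+\varphi_n\Big(\sum_{m\in\mathcal P(n)}\mathbf x_m\Big)\Big],\tag{1}$$

where sums under $\mathbb E$ run along a random scenario and

$$\varphi_n(\mathbf X)=\min\{\mathbf b_n^\top\mathbf y:\mathbf A_n\mathbf y\le\mathbf X,\ \mathbf B_n\mathbf y\ge\mathbf d_n,\ \mathbf y\ge0\}.$$

If $\mathbf x_n$ may depend only on $t_n$, the value is $v^{TS}$, and $\mathrm{VMS}=v^{TS}-v^{MS}$.

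**Assumption A.** For some integer $\Gamma\ge1$, all prices satisfy $0\le a_{in}\le\Gamma$. Each $\varphi_n$ is $\Gamma$-Lipschitz and bounded by $\Gamma$ on $\mathbb R_+^I$, and $\varphi_n(\mathbf X)=\varphi_n(\min\{\mathbf X,\Gamma\mathbf 1\})$.

Their tool planning model, in which shortages are allowed at a penalty, satisfies this for a suitable $\Gamma$.

### 2.2 A generic convex model

Let $\mathcal X\subset\mathbb R^d$ be compact, convex and contained in the ball of radius $\Gamma\ge1$. At each node $m$ we choose a state $y\in\mathcal X$ and pay $h_m(x,y)$, where $x$ is the previous state. The initial state is given. Each $h_m$ is convex, $\Gamma$-Lipschitz and bounded by $\Gamma$ on $\mathcal X^2$. Variables that do not link consecutive stages are minimized out and do not count toward $d$.

**THEOREM 1.** *For each $d$ there is a constant $C_d$ with the following property. For every $\varepsilon\in(0,1)$, the generic model has a randomized nonanticipative policy whose expected cost is within $\varepsilon$ of the optimum and which makes at most*

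$$\exp\big((\log(4T\Gamma/\varepsilon))^{C_d}\big)\tag{2}$$

*simulator calls. The same number of calls suffices to estimate the optimum within $\varepsilon$ with probability at least $1-\varepsilon$.*

### 2.3 Computing in rounds

A *tree program* of dimension $d$ and size $\Lambda$ has $T\le2^\Lambda$ stages and at most $2^\Lambda$ equally likely children per node. Each non-leaf node carries a convex, $2^\Lambda$-Lipschitz function $f_n(x,y)$ with $|f_n(0)|\le2^\Lambda$, where $y=(y_m)$ lists the states of its children. Let $\mathbb B$ be the ball of radius $2^\Lambda$. The value functions are zero at the leaves and satisfy

$$V_n(x)=\min_{y_m\in\mathbb B}\ f_n(x,y)+\mathbb E_nV_m(y_m).\tag{3}$$

Imagine that all nodes compute labels in synchronous rounds. In a round, node $n$ sees the data and labels of itself, its ancestors and its children. It also receives estimates of a list of expectations $\mathbb E_nZ$, each $Z$ being a function of the labels along a scenario. Its new label is any function of this information.

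The computation is *shallow* if, for some $C=C(d)$:

- it has at most $\Lambda^C$ rounds;
- the lengths of the lists and all $|Z|$ are at most $2^{\Lambda^C}$;
- it is correct whenever all estimation errors are at most $2^{-\Lambda^C}$.

**THEOREM 2.** *For each fixed $d$, a shallow computation gives every node of a tree program a convex function $W_n$ such that $W_n-V_n$ varies by at most $2^{-\Lambda}$ on $\mathbb B$.*

**PROOF OF THEOREM 1, given Theorem 2.** We evaluate a single label recursively, as in Chen and Goldberg (2018), Cetin et al. (2025) and Zhang and Jaillet (2025). Give every pair (node, round) its own independent sample of $2^{O(\Lambda^C)}$ scenarios through that node, and store all results. A label of round $k$ calls $2^{O(\Lambda^C)}$ labels of round $k-1$, so $2^{O(\Lambda^{2C})}$ pairs are visited.

Compare this with the ideal run in which every inaccurate estimate is replaced by the exact value. Whether a pair is visited depends only on samples of later rounds. By Hoeffding's inequality and a union bound, the two runs agree on all visited pairs with probability at least $1-2^{-\Lambda}$.

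When the policy reaches node $m$, apply this procedure to a fresh sampled tree rooted at $m$, with $M$ children per node, generated on demand. It is a tree program after we extend the costs convexly to $\mathbb R^{2d}$ and add the exact penalty $2\Gamma\operatorname{dist}(y,\mathcal X)$.

The functions $x\mapsto\min_y\{h(x,y)+V(y)\}$ are $\Gamma$-Lipschitz and bounded by $T\Gamma$. Hoeffding's inequality on a net, summed over stages, therefore makes the expected uniform error of the sampled value function at most $\varepsilon/(8T)$ for some $M=\operatorname{poly}(T\Gamma/\varepsilon)$.

Take $\Lambda=O(\log(4T\Gamma/\varepsilon))$ and choose $y\in\mathcal X$ to minimize $h_m(x,y)+W_m(y)$. The expected loss is at most $\varepsilon/T$ per stage, and these losses add. To estimate the optimum, run the policy for accuracy $\varepsilon/2$ on polynomially many scenarios. □

## 3 Value of multi-stage stochastic programming

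**COROLLARY 1.** *Fix $I$ and suppose Assumption A holds. With a number of simulator calls of the form (2), one obtains:*

*(i) a feasible integer policy for (1) with expected cost at most $v^{MS}+\sum_i a_{i1}+\varepsilon$;*

*(ii) an interval of length $\sum_i a_{i1}+\varepsilon$ that contains the VMS with probability at least $1-\varepsilon$.*

**PROOF.** Take $\mathcal X=[0,\Gamma]^I$, initial state $0$, and $h_m(x,y)=\mathbf a_m^\top(y-x)^++\varphi_m(y)$. Replacing the states of a policy by their running maximum $\mathbf X_n$ does not increase its cost. Hence this generic model has the value $v^{LP}$ of the linear relaxation of (1).

Run the policy of Theorem 1, draw one uniform $u\in[0,1]$, and hold capacity $\lceil\mathbf X_n+u\mathbf 1\rceil$. This is the common-threshold rounding of Bertsimas et al. (1999). Allocation costs do not increase. Since $\mathbb E\lceil x+u\rceil=x+1$, expected purchases change only at the root, by one unit of each resource. This proves (i), and recovers the Huang–Ahmed bound $0\le v^{MS}-v^{LP}\le\sum_ia_{i1}$.

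For (ii), estimate $v^{LP}$ by Theorem 1. There are at most $(\Gamma+1)^{IT}$ relevant two-stage plans, so polynomially many scenarios suffice to estimate $v^{TS}$. □

## 4 A one-dimensional substructure

Sections 4–6 prove Theorem 2 by induction on $d$. The case $d=0$ is trivial, so let $d\ge1$ and assume the theorem for $d-1$. We may take $\Lambda$ large.

Constants and polynomials depend only on $d$. We write $a\ll b$ to mean that $b$ is a sufficiently large fixed power of $a$. All tuning parameters below, or their reciprocals, are $\operatorname{poly}(\Lambda)$.

All points used by the algorithm have norm at most $2^{\operatorname{poly}(\Lambda)}$, and our functions are $2^{\operatorname{poly}(\Lambda)}$-Lipschitz there. Searching a grid in place of a bounded set, or estimating an expectation, thus causes errors that can be made smaller than $2^{-\Lambda^C}$ for any fixed $C$. We call these errors *negligible* and omit them.

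### 4.1 Gaps and discrepancy

Put $\varrho=2^\Lambda$. Drop the constraint in (3), set $V(x)=\max\{0,\frac12|x|^2-\varrho^4\}$ at the leaves, and replace $f_n$ by

$$\max\{f_n(x,y),\tfrac12|x|^2-\varrho^4\}+\mathbb E_n\big[\varrho^3\operatorname{dist}(y_m,\mathbb B)+\tfrac12\operatorname{dist}(y_m,\mathbb B)^2\big].$$

By backward induction the penalty is exact and $V_n$ is unchanged on $2\mathbb B$.

Let $\kappa=\varrho^{10}$. Let $\mathcal C$ be the class of convex $F$ with $|p-x|\le\kappa$ whenever $p\in\partial F(x)$. It is closed under conjugation. Let $\mathcal C_0$ consist of its members with $\nabla F(x)=x$ for $|x|\ge\kappa$. If the children carry functions in $\mathcal C$, optimal moves have $|y_m|\le\kappa$. The quadratic term of the maximum is then active for $|x|\ge\kappa/2$, so the resulting value function is in $\mathcal C_0$.

The conjugates $V_n^*$ satisfy the same recursion with stage costs

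$$f_n^\sharp(p,q)=\sup_{x,y}\ \langle p,x\rangle-\mathbb E_n\langle q_m,y_m\rangle-f_n(x,y),$$

which are finite and of quadratic growth. The *stage gap* of a primal and a dual move is

$$g=f_n(x,y)+f_n^\sharp(p,q)-\langle p,x\rangle+\mathbb E_n\langle q_m,y_m\rangle\ge0.$$

Let $G^F(x,p)=F(x)+F^*(p)-\langle p,x\rangle$, and identify $\partial F$ with its graph. For $z=(x,p)$ and $z'=(x',p')$, put

$$[z,z']=-\langle p-p',x-x'\rangle=G^F(z)+G^F(z')-G^F(x,p')-G^F(x',p).\tag{4}$$

We measure errors by the *discrepancies*

$$D(F;z)=\sup_{z'\in\partial F}[z,z'],\qquad D(F,F')=\sup_{z\in\partial F'}D(F;z).$$

The first is the function of Fitzpatrick (1988) minus $\langle p,x\rangle$. By (4), $0\le D(F;z)\le G^F(z)$.

A *value family* $U$ consists of functions in $\mathcal C$ at a stopping time $\tau$ and the functions that the recursion produces from them before $\tau$. Every point of $\partial U_s$ starts a *solution*: a primal and a dual trajectory with zero stage gaps that stay in $\partial U$.

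For two solutions, possibly of different families, $[z_n,z_n']$ is a submartingale, because its drift is the sum of the two mixed stage gaps. Hence

$$D(U_n,U_n')\le\mathbb E_nD(U_\tau,U_\tau').\tag{5}$$

**LEMMA 1.** *Let $F,F'\in\mathcal C$.*

*(a) $[z,z']\le(\sqrt{D(F;z)}+\sqrt{D(F;z')})^2$. In particular $\sqrt D$ satisfies the triangle inequality.*

*(b) If $D(F,F')\le R$, $R\ge1$ and $0<\eta\le1$, then for all $x,x',p$,*

$$|(F-F')(x)-(F-F')(x')|\le\eta\,\big(G^F(x,p)+G^F(x',p)\big)+\operatorname{poly}(\Lambda R/\eta).$$

*Consequently $G^{F'}\le2G^F+\operatorname{poly}(\Lambda R)$.*

*(c) Suppose $F-F'$ changes by $a>0$ along a segment parametrized by $[0,1]$, and all slopes of both functions on it lie in an interval of length $L$. Then some $z\in\partial F$ and $z'\in\partial F'$ above the segment have $[z,z']\ge a^2/(4L)$.*

**PROOF.** (a) For $z''\in\partial F$ above $(1-\lambda)x+\lambda x'$, we have $[z,z']=[z,z'']/\lambda+[z',z'']/(1-\lambda)$. Optimize over $\lambda$.

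(b) Let $\psi$ and $\phi$ be the restrictions of $G^F(\cdot,p)$ and $F'-\langle p,\cdot\rangle$ to the segment from $x$ to $x'$. Put $S=\psi(0)+\psi(1)$ and $w(u)=u+\frac\eta4\min\{u,1-u\}$. Then

$$\phi'(u)-\psi'(w(u))\le\min\{R/(w(u)-u),\ 2\kappa|x-x'|\}.$$

As $0\le\psi\le S$, the integral of $\psi'(w(u))$ is at most $\psi(1)-\psi(0)+\frac23\eta S$. As $|x-x'|=O(\kappa+\sqrt S)$, the right side integrates to

$$O(R/\eta)\big(\Lambda+\log(1+S)\big)\le\eta S/3+\operatorname{poly}(\Lambda R/\eta).$$

Exchanging $x$ and $x'$ gives the other sign. For the last claim, insert the bound in $G^{F'}(x,p)=\sup_{x'}\{F'(x)-F'(x')-\langle p,x-x'\rangle\}$.

(c) Name the restrictions so that $\phi-\psi$ increases by $a$, and put $w=a/(2L)$. Then $\int_0^{1-w}(\phi'(u)-\psi'(u+w))\,du\ge a/2$. Take a point where the integrand is at least $a/2$. □

Any member of $\mathcal C_0$ has discrepancy at most $\kappa^2$ from $V_n$. By Lemma 1(c), it suffices to halve a uniform bound $\Delta$ on the discrepancy $O(\Lambda)$ times. Dividing states by $\sqrt\Delta$ and costs by $\Delta$ preserves our setting, with $\kappa=2^{O(\Lambda)}$. So the remaining task is this:

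> Given $W_n\in\mathcal C_0$ with $D(W_n,V_n)\le1$ at all nodes and $W=V$ at the leaves, obtain the same with $1/2$ in place of $1$ by a shallow computation.

### 4.2 Smoothing and centers

For $F\in\mathcal C$ and $0<\theta\le1$, define $F^\theta$ by

$$(F^\theta)^*(p)=\theta\log\int e^{(\langle p,x\rangle-F(x))/\theta}\,dx.$$

If $\xi$ has density proportional to the integrand, then $(\mathbb E\xi,p)\in\partial F^\theta$. Integration by parts gives $\mathbb E\nabla F(\xi)=p$ and $\mathbb E\langle\nabla F(\xi)-p,\xi\rangle=d\theta$. Thus $F^\theta\in\mathcal C$ and

$$D(F^\theta;z)\le D(F;z)+d\theta.\tag{6}$$

A centered log-concave real variable satisfies $\mathbb E\xi^3\le2(\mathbb E\xi^2)^{3/2}$ (Bubeck and Eldan (2015), Lemma 2). As in their paper, it follows that $F^\theta/\theta$ and its conjugate are self-concordant.

We use two standard facts about a self-concordant function $A$ with Hessian norms $\|\cdot\|_x$ (Nesterov (2004), Section 4.1). If $t=\|x-x'\|_{x'}$, then

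$$t-\log(1+t)\le G^A(x,\nabla A(x'))\le-t-\log(1-t),\tag{7}$$

the upper bound requiring $t<1$. In that case the norms at $x$ and $x'$ agree within a factor $1-t$.

From now on $A_n=W_n^1$, so $D(A_n,V_n)\le d+1$. The Hessian of $A_n^*$ is the covariance of $\xi$. Gaussian tails and the Cramér–Rao inequality put its eigenvalues between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$.

A *center* is a pair $o=(c,q)$ with $G^A(c,q)\le0.01$. Write $o(c)=(c,\nabla A(c))$, and put

$$|x|_o=1+G^A(x,q),\qquad|p|_o=1+G^A(c,p),\qquad Z_K(o)=\{x:|x|_o+|\nabla A(x)|_o\le K\}.$$

A state or price is *$K$-near* $o$ if its size $|\cdot|_o$ is at most $K$.

**LEMMA 2.** *Let $K\ge\Lambda$. The following statements and their duals hold.*

*(a) $\|x-c\|_c=O(|x|_o)$, $\|p-q\|_c^*=O(|p|_o)$, and $G^A(x,p)=O(|x|_o|p|_o)$. If a center $o'$ is $K$-near $o$, then sizes relative to $o$ and $o'$ agree within a factor $O(K)$.*

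*(b) If $x\in Z_K(o)$, $F\in\mathcal C$ and $D(F,A)\le K$, then $\partial F(x)$ is $\operatorname{poly}(K)$-near $o$.*

*(c) If $|x'|_o\le K$, $c'\in Z_K(o)$ and $1/K\le w\le1$, then $x=(1-w)x'+wc'$ lies in $Z_{\operatorname{poly}(K)}(o)$.*

**PROOF.** The norm bounds follow from (7) for $A$ and $A^*$. The product bound follows from them and (4). Applying it at each of the two centers gives the last claim of (a).

For (b), Lemma 1(b) bounds $G^A(x,p)$. Now change center from $o(x)$ to $o$.

For (c), convexity gives $\langle\nabla A(x)-\nabla A(c'),x-c'\rangle\le G^A(x',\nabla A(c'))/w$. The left side equals $G^A(x,\nabla A(c'))+G^A(c',\nabla A(x))$. Change center from $o(c')$ to $o$. □

### 4.3 Plans, channels and windows

A *weighted point* is a vector $(w,wx)$, with mass $w\ge0$ and position $x$. We extend convex functions homogeneously to weighted points. A gap between weighted points is multiplied by both masses.

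A *plan* from node $s$ is a trajectory part of which may stop early. At node $n$, an arrival $Y_n$ is split as $X_n+L_n$. The part $L_n$ leaves. The part $X_n$ moves to arrivals $Y_m$ of the same mass at the children. The initial mass is one, and all mass eventually leaves.

Relative to a value family $U$, the split and the move have the nonnegative *regrets*

$$U_n(X_n)+U_n(L_n)-U_n(Y_n),\qquad f_n(X_n,Y)+\mathbb E_nU_m(Y_m)-U_n(X_n).$$

Their expected sum is the plan's *$U$-regret*. It equals $\mathbb E\sum[f+U(L)]-U_s(Y_s)$. Plans are cut off where $U$ ends. Dual plans $Y'=X'+L'$ are defined in the same way with $f^\sharp$ and $U^*$.

For a plan and a dual plan, let $\mathcal G_n^U$ be the expected sum of their stage gaps from $n$ on and of $G^U(L,X')+G^U(X,L')+G^U(L,L')$ at later nodes. Define $\mathcal G_n^A$ likewise. Telescoping gives

$$\mathcal G_n^U=G^U(X_n,X_n')+\mathbb E_n[\text{later regrets of each plan, weighted by the other's mass}].\tag{8}$$

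**LEMMA 3.** *(a) The $U$-gap of a plan and a dual plan, plus their remaining expected $U$-regrets, is a nonnegative supermartingale through all splits and moves.*

*(b) If value families $U,U'$ have discrepancy at most $K\ge\Lambda$ from $A$, then on their common horizon a $U$-regret of at most $K$ implies a $U'$-regret of at most $\operatorname{poly}(K)$.*

**PROOF.** Part (a) is the one-step form of (8). For (b), pair the plan with the dual trajectory $p$ of a $U$-solution from the same initial state. Its $U$-regret equals $\mathbb E\sum[g+G^U(L,p)]$, and its $U'$-regret is at most $\mathbb E\sum[g+G^{U'}(L,p)]$. Apply Lemma 1(b). □

We will repeatedly use the following consequence of Lemmas 1(b), 2(a) and 3(a).

> **Propagation.** Suppose a plan and a dual plan start $K$-near a common center and have $V$-regrets at most $K$, where $K\ge\Lambda$. Then their expected $A$-gap at any stopping time is $\operatorname{poly}(K)$, and the gap ever exceeds $H$ with probability at most $\operatorname{poly}(K)/H$. If the start is random, one of the two need only satisfy the hypotheses in expectation.

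A *$K$-channel* consists of two plans and two dual plans with a common starting node, all cut off at a stopping time. The earlier nodes are *live*. At each live node, the continuing positions $x^0,x^1,p^0,p^1$ have masses at least $0.9$, the remaining $V$-regrets are at most $K$, and

$$\langle p^1-p^0,x^1-x^0\rangle\ge1/K,\qquad G^A(x^i,p^j)\le K.$$

At every center $(c,q)$ of a non-leaf node there is a *unit channel*, live only at that node. Take $x^0=c$, $\|x^1-c\|_c=1/2$ and $p^i=\nabla A(x^i)$, and make the four moves that are optimal for $A$ or $A^*$ at the children. By (7) and Lemma 3(b), this is a $\operatorname{poly}(\Lambda)$-channel.

A *$K$-window* from $(s,o)$ has stopping times $s=\sigma_0\le\dots\le\sigma_J=\tau$ with $J\le K$. We call these *junctions* and the intervals between them *segments*. For each $j<J$ the window has a plan $\Pi_j$ and a dual plan $\Pi_j'$ from $s$ to $\sigma_j$, which start $K$-near $o$ and have $V$-regrets at most $K$. Wherever $\sigma_j<\tau$, we require:

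- their arrivals at $\sigma_j$ have masses at least $1/2$ and form a center $o_j$, with $o_0=o$;
- a designated $K$-channel is live on $[\sigma_j,\sigma_{j+1})$;
- at $\sigma_j$, its four positions and the four arrivals of the preceding channel are $K$-near $o_j$.

### 4.4 Solving over a window

**PROPOSITION 1.** *Let $K\ge\Lambda$, $\eta<1$ and $K/\eta\le\operatorname{poly}(\Lambda)$. Given a $K$-window, let $U$ be the value family with known terminal functions $F\in\mathcal C$ at $\tau$, where $D(F,A)\le K$. For $x\in Z_K(o)$, a shallow computation finds $U_s(x)$ within $\eta$, and a plan such that:*

- *its $U$-regret and its expected mass leaving before $\tau$ are at most $\eta$;*
- *it starts at a mixture of $x$ and the starts of the $\Pi_j$, with weight at least $1-\eta$ on $x$.*

*The same holds for the dual problem and $p\in\nabla A(Z_K(o))$.*

**PROOF.** The setting is self-dual, so we treat the primal. Write $\bar K$ for any quantity of size $\operatorname{poly}(K)$. Choose $K/\eta\ll H\ll Q$ and put $\gamma=1/H$. At node $n$, the symbols $x_n^i,p_n^i$ refer to the designated channel.

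*Step 1: prices.* At a node before $\tau$, write the arrival of channel plan $i$ as $(1-\chi)x^i+\chi e$, where the fraction $\chi$ leaves at $e$. At a junction, put $\chi=1$ and let $e$ be the arrival of the old channel.

Let $k_n^i$ be the expected cost of following plan $i$ of the successive channels from $n$ with unit mass. We charge $f$ for moves, $\chi(A(e)-A(x^i))$ at later nodes before $\tau$, and $F$ at $\tau$. Then $k_n^i-U_n(x_n^i)=\mathbb E_n\sum_{t\ge n}\epsilon_t^i$. Each $\epsilon_t^i$ consists of regrets and a term $\chi[(A-U)(e)-(A-U)(x^i)]$. By Lemmas 1(b) and 3(b), identity (8) and the conditions at junctions,

$$\mathbb E_n\sum_{t\ge n}|\epsilon_t^i|\le\bar K.\tag{9}$$

Define the convex exit cost

$$\bar A_n(e)=k_n^0+\bar K+\sup\{F'(e)-F'(x_n^0):F'\in\mathcal C,\ D(F',A_n)\le\bar K\}.$$

By (5), (9) and Lemma 1, the constants can be chosen so that for every $\eta'\in(0,1)$,

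$$1\le\bar A_n(e)-U_n(e)\le\eta'G^A(e,p_n^0)+\operatorname{poly}(K/\eta').\tag{10}$$

*Step 2: a relaxation.* Starting from $Y_s=(1,x)$, allow a plan to borrow from the channel:

$$Y_n=O_n+L_n,\qquad X_n=O_n+\iota_n^0(1,x_n^0)+\iota_n^1(1,x_n^1),\qquad\iota_n\in\mathbb R^2.$$

All masses must lie in $[0,1]$ and all positions in the ball of radius $|x|+2\kappa$. We also require $G^A(O_n,p_n^i)\le H$ and $G^A(X_n,p_n^i)\le H$. The cost of a relaxed plan $\mathcal Y$ is

$$C(\mathcal Y)=\mathbb E\Big[\sum_{n<\tau}\big(f_n(X_n,Y)+\bar A_n(L_n)-k_n\cdot\iota_n\big)+F(Y_\tau)\Big].$$

Let $\rho_n$ be the sum of $\iota$ from the start of the current segment through $n$, and let $\bar\rho=\max_n|\rho_n|_\infty$.

Each vector in $\mathbb R^{1+d}$ is uniquely a combination of $(1,x_n^0)$ and $(1,x_n^1)$ plus a *transverse part* of mass zero orthogonal to $p_n^1-p_n^0$. Transverse parts form a space of dimension $d-1$. Let $a_n,b_n\in\mathbb R^2$ be the coefficients of $X_n,O_n$. By (4) they are bounded by $\operatorname{poly}(H)$.

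For a child $m<\tau$ of $n$, put $u_m=b_m-a_n$ within a segment and $u_m=b_m$ at a junction. Put $u_m=0$ from $\tau$ on. Then $\rho=a-Su$, where $S$ forms partial sums within segments. Give $s$ an artificial parent, and write $\bar u_n=\mathbb E_nu_m$ and $\|\bar u\|=\mathbb E\sum|\bar u_n|_1$.

*Step 3: a comparison plan.* Let $\mathcal Y^*$ follow a $U$-optimal trajectory $x^*$ from $x$ and leave entirely when some $G^A(x_n^*,p_n^i)$ first exceeds $H$. It has $\rho=0$.

Apply propagation first against $\Pi_j'$ and then against the channel on segment $j$. The early exit has probability at most $\bar K/H$, and the expected gap there is at most $\bar K$. By (10),

$$C(\mathcal Y^*)\le U_s(x)+\eta/10.\tag{11}$$

We also need a bound on its increments $u^*$. Call an adapted process *tame* if it is bounded by $\operatorname{poly}(H)$ and the expected sum of its absolute drifts is $\operatorname{poly}(H)$. Expanding squares bounds its expected quadratic variation by $\operatorname{poly}(H)$. By Taylor's formula, sums, products and $\operatorname{poly}(H)$-bounded reciprocals of tame processes are tame.

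Fix a segment and set all processes to zero outside its part before the exit. The channel masses are tame because they are monotone there. The weighted $U$-gaps between $x^*,x^0,x^1$ and $p^0,p^1$ are also tame: they are bounded and nonnegative, and after one initial jump their drifts are at most the regrets.

By (4), $a^*$ is a rational function of these processes, with denominators at least $1/\bar K$ on that part of the segment. So $a^*$ is tame. Its increments differ from $u^*$ at no more than $J+1$ steps, whence

$$\|\bar u^*\|+\mathbb E\sum|u_n^*|^2\le\operatorname{poly}(H).\tag{12}$$

*Step 4: enforcing $\rho\approx0$.* Let $\omega$ be the conjugate of $\cosh(\cdot)/T$, the hyperbolic entropy of Ghai et al. (2020). Let $B(u,u')$ be the Bregman divergence of

$$\mathbb E\sum\big[\omega(\bar u_n^0)+\omega(\bar u_n^1)+\tfrac12|u_m-\bar u_n|^2\big].$$

For $0<\beta\le1/Q$ and a suitable $\beta'=O(\beta Q^2)$,

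$$Q\,\mathbb E\max_n|(Su-Su')_n|_\infty\le B(u,u')/\beta+\beta'(1+\|\bar u'\|).\tag{13}$$

To see this, write the maximum as a pairing with a scenario-dependent $\mu$ satisfying $\sum_n|\mu_n|_1\le1$. Its expectation is $\mathbb E\sum v_m\cdot(u_m-u_m')$, where $v_m=\mathbb E_m(S^\top\mu)_m$. The sequence $S^\top\mu$ has bounded size and variation, so $v$ has expected quadratic variation $O(1)$.

Split $v_m$ and $u_m-u_m'$ into conditional means and martingale differences. Apply Fenchel's inequality to each part, using $(\omega^*)''\le|(\omega^*)'|+1/T$ for the means. This gives (13).

Now choose $Q\ll1/\beta\ll\bar k$. On each scenario define $\Phi(w)=\beta^{-1}\log\sum_{n,i}2\cosh(\beta w_n^i)$. Start with $u^0=0$. For $k=1,\dots,\bar k$, set

$$\mu^k=\nabla\Phi\Big(\sum_{j<k}a^j-\sum_{j\le k}Su^{j-1}\Big),$$

and let $\mathcal Y^k$ minimize

$$C(\mathcal Y)+Q\,\mathbb E\langle\mu^k,a-Su\rangle+\beta'\|\bar u\|+B(u,u^{k-1})/\beta.\tag{14}$$

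After taking conditional expectations of $\mu^k$ and $S^\top\mu^k$, each term of (14) involves only one $X_n$ and the variables $Y_m,O_m,L_m$ of its children. Consecutive stages are linked only by equality of the transverse parts of $O_n$ and $X_n$.

With a penalty of weight $2^{\operatorname{poly}(\Lambda)}$ on these links, **(14) is a tree program of dimension $d-1$** and size $\operatorname{poly}(\Lambda)$. By the induction hypothesis, its greedy solution is shallow and has negligible suboptimality and expected link violation.

Optimality in (14), together with (13), gives

$$C(\mathcal Y^k)+Q\,\mathbb E\langle\mu^k,a^k-Su^{k-1}\rangle+\beta'\big(\|\bar u^k\|-\|\bar u^{k-1}\|\big)$$
$$\le C(\mathcal Y^*)+\beta'(1+\|\bar u^*\|)+\big(B(u^*,u^{k-1})-B(u^*,u^k)\big)/\beta.$$

Convexity of $\Phi$ for the terms $Su^{k-1}$, and smoothness for the bounded terms $a^k$, give

$$\Phi\Big(\sum_k(a^k-Su^{k-1})\Big)\le\Phi(0)+\sum_k\langle\mu^k,a^k-Su^{k-1}\rangle+\bar k\beta\operatorname{poly}(H).$$

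Sum the first inequality over $k$. The leftover terms $\beta'\|\bar u^{\bar k}\|+B(u^*,u^{\bar k})/\beta$ control $Su^{\bar k}$ through (13), since $Su^*=a^*$ is bounded. By (11) and (12), the average $\mathcal Y$ of the iterates satisfies

$$C(\mathcal Y)+Q\,\mathbb E\bar\rho\le C(\mathcal Y^*)+\operatorname{poly}(Q)\Big(\beta+\frac1{\beta\bar k}\Big)\le U_s(x)+\eta/5.\tag{15}$$

*Step 5: paying for the loans.* Run the plans $\gamma\Pi_j$ alongside $\mathcal Y$. At $\sigma_j<\tau$, split the arrival of $\gamma\Pi_j$ into a reserve of mass $\gamma^2$ at each $x^i$ and a remainder that leaves. By Lemma 2(a) the remainder is within Hessian distance $1/2$ of the center, so this split has regret at most $\gamma\bar K$.

The reserves follow the channel, supply the loans $\iota$, and leave at the end of the segment. Let $\gamma_n$ be the least number of the form $2^l\gamma^2$, $l\ge0$, that is at least $4|\rho|_\infty$ throughout the segment so far. Whenever $\gamma_n$ rises, add the increase to both reserves from outside. Each reserve stays in $[\gamma_n/2,2\gamma_n]$, because the fractions leaving the channel sum to less than $0.11$.

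Add all these weighted points together. Apart from the additions from outside, the result is a plan. Negligible link violations are absorbed into the preceding move, whose mass is at least $\gamma^2$. By sublinearity its cost, with exits valued by $U$, is at most the sum of the costs of its parts. We account for that sum as follows.

- By (10), valuing the exits of $\mathcal Y$ by $U$ saves at least their expected mass $\mathfrak m$.
- Loans reduce the cost of the reserves by $\sum\iota^iU(x^i)$, whereas $C$ credits $\sum\iota^ik^i$. Summation by parts and (9) bound the expected difference by $\bar K\,\mathbb E\bar\rho$.
- The reserves and the plans $\gamma\Pi_j$ have total regret at most $\bar K(\gamma+\mathbb E\bar\rho)$.
- Pooling weighted points lowers $U$ by at most the sum of their $U$-gaps against any one price. At the start, use a price in $\partial U_s(x)$. By Lemma 2 the reduction is at most $\gamma\bar K$.
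- Additions occur at most $\bar K$ times per scenario, and only if $\bar\rho>\gamma^2/4$. Use the price $p^0$. The gap of $O_n$ is at most $2H+\bar K$, that of the reserves is at most $\gamma_n\bar K$, and propagation bounds those of the $\Pi_j$. The expected reduction is at most $\operatorname{poly}(H)\,\mathbb E\bar\rho+\gamma\bar K$.

The sum $\mathrm{Reg}\ge0$ of the expected regrets of the pooled plan therefore satisfies

$$\mathrm{Reg}+\mathfrak m+\tfrac12Q\,\mathbb E\bar\rho\le C(\mathcal Y)+Q\,\mathbb E\bar\rho-U_s(x)+\gamma\bar K\le\eta/4.$$

Hence the left side of (15) estimates $U_s(x)$ within $\eta$. Finally, cut off the pooled plan just before the first addition and normalize its mass. Its expected mass leaving early is at most $\mathfrak m+J\gamma+8\mathbb E\bar\rho/\gamma^2\le\eta$. □

## 5 An approximation algorithm

Fix parameters

$$\Lambda\ll K_0\ll K_1\ll K_2\ll1/\theta\ll K_3\ll K_4\ll K_5\ll K_6\ll K_7\ll1/\eta,$$

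and put $\delta=1/K_3$ and $N=\lceil\theta^{-9/10}\rceil$. Proposition 1 is always used with $K=K_7$. Let $\mathcal N$ be a grid of mesh $2^{-C_0\Lambda}$ in the ball of radius $2^{C_0\Lambda}$, with $C_0=C_0(d)$ large. A *library* is a set of $\operatorname{poly}(K_5)$-channels, at most $2^{O(\Lambda)}$ of which are live at any node.

**Algorithm 1 (build a window).** The inputs are a node $s$, a center $o=(c,q)$, a target stopping time and a library. Start with $\sigma_0=s$ and $o_0=o$. At each junction $\sigma_j$:

1. If $j\ge1$, apply Proposition 1 to the window built so far, with terminal functions $A$. Let $\Pi_j$ be the plan from $c$. Let $\Pi_j'$ be the dual plan from the $p\in\nabla A(Z_{K_7}(o))$ minimizing the estimate of $U_s^*(p)-\langle p,c\rangle$. *Fail* unless their arrivals have masses at least $1/2$ and form a center $o_j$ to which the last channel's arrivals are $K_7$-near.
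2. If the target is reached, *succeed*. Otherwise, if $j=K_5$, *fail*.
3. Delete from the current shortlist every channel that is not live and $K_6$-near $o_j$. If none remains, begin a new *epoch* and shortlist all library channels that are.
4. Designate a shortlisted channel minimizing the expected number of shortlisted channels that outlive it. If the shortlist is empty, use the unit channel. Follow it until it ends or the target is reached.

The window ends where the algorithm succeeds or fails. In either case it is a $K_7$-window. The conditions on $\Pi_j,\Pi_j'$ follow from Lemma 3(b) and this observation. Mixing a point of $\partial U_s(c)$ with $q$ gives, by Lemma 2(c), an admissible $p$ with $G^U(c,p)\le1/K_6$. Consequently:

$$\Pi_j,\Pi_j'\text{ start }\operatorname{poly}(\Lambda)\text{-near }o,\text{ have }V\text{-regrets }\operatorname{poly}(\Lambda),\text{ and end with expected }A\text{-gap }O(1/K_6).\tag{16}$$

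**Algorithm 2 (find channels).** The inputs are $s$, $c\in\mathcal N$, a stage $t\le t_s+2^\ell$ and a library. Maintain a partition of $[s,t)$ into *pieces* $[r_k,r_{k+1})$ by stopping times. Initially there is one *open* piece. Single steps are never open. If an $N$-th piece appears on a scenario, extend it to $t$ and abandon it. Make $\ell$ passes, each as follows.

1. For each $k$, build a window from $(s,o(c))$ with target $r_k$. Let $\hat o_k$ be its final center where it succeeds, and $o(0)$ elsewhere.
2. Build a window from $(r_k,\hat o_k)$ with target $r_{k+1}$. Call its end $\nu_k$.
3. Work backward, starting with $A$ at stage $t$. Let $U$ be the value function of window $k$ at $r_k$, with terminal function $F_{k+1}$ where $\nu_k=r_{k+1}$ and $A$ elsewhere. Estimate $U$ on $Z_{K_4}(\hat o_k)$. Choose $U'\in\mathcal C$ within $\eta$ of the estimates and with $\sqrt{D(U',A)}\le4d(N-k)$. Set $F_k=(U')^\theta$.
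4. For each open piece, try all pairs of states in $Z_{K_4}(\hat o_k)$ and all pairs of prices in $\nabla A(Z_{K_4}(\hat o_k))$. Compute their four plans. Declare them live before $\nu_k$ for as long as their masses are at least $0.9$, $\langle p^1-p^0,x^1-x^0\rangle\ge\theta^2$, and the four quantities $\mathcal G_n^A$ are at most $K_5$. *Adopt* one candidate that is live throughout the piece with probability at least $0.8$, if one exists.
5. The live part of an adopted channel becomes a closed piece. Cut whatever remains of each open piece into two open halves.

The choice in step 3 is possible because $U$ itself qualifies, by (5), (6) and Lemma 1(a). By (8) and Lemma 1(b), adopted candidates are $\operatorname{poly}(K_5)$-channels.

**Algorithm 3 (halve the discrepancy).**

1. Put $\mathcal L_0=\emptyset$. For $\ell=1,\dots,\Lambda$, let $\mathcal L_\ell$ contain the channels adopted by Algorithm 2, run with $\mathcal L_{\ell-1}$ for all $(s,c,t)$.
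2. For every $s$ and $c\in\mathcal N$ with $|c|\le3\kappa$, build a window from $(s,o(c))$ with target $T$ and library $\mathcal L_\Lambda$. With terminal functions $W$, estimate its value function $U_s^c$ on $Z_{K_0}(o(c))$.
3. Choose $W_s'\in\mathcal C_0$ with $D(W_s',A_s)\le d+1$ whose difference from each estimate varies by at most $1/10$ on the corresponding set. Keep $V$ at the leaves.

Runs for different nodes and grid points proceed in parallel, and each node takes part in $2^{\operatorname{poly}(\Lambda)}$ of them. Only $\operatorname{poly}(\Lambda)$ uses of Proposition 1 occur in sequence. Thus Algorithm 3 is shallow.

## 6 Analysis of the approximation algorithm

### 6.1 Smoothing makes progress or reveals a channel

To *center coordinates* at $z=(x^*,p^*)$, translate states by $x^*$ and subtract $\langle p^*,\cdot\rangle$ from functions. In such coordinates, define the *shortfall*

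$$\operatorname{Sh}_R^F(x,\lambda)=R\log\frac1\lambda-F(\lambda x)+F(x)=\int_\lambda^1\varsigma(ux)\,\frac{du}u,\qquad\varsigma(x)=R+\langle\nabla F(x),x\rangle.$$

If $D(F;z)\le R$, then $\varsigma\ge0$. Put $\alpha=\theta^{3/5}$.

**LEMMA 4.** *If $D(F;z)\le R$ and $D(F^\theta;z)>R-\theta^{4/5}$, then some $x$ has*

$$\operatorname{Sh}_R^F(x,1-\alpha)=O\big(\alpha^2(1+R)^{3/2}\theta^{1/10}\big).$$

**PROOF.** Choose $p$ such that the variable $\xi$ of Section 4.2 has $-\langle p,\mathbb E\xi\rangle>R-\theta^{4/5}$. Then $\mathbb E\varsigma(\xi)\le\theta^{4/5}+d\theta$. For $1-\alpha\le u\le1$, the relative entropy of $u\xi$ with respect to $\xi$ is

$$d\log\frac1u+\frac{\mathbb E[F(u\xi)-F(\xi)]+(1-u)\langle p,\mathbb E\xi\rangle}\theta\le2d\alpha+\frac{R\alpha^2+\alpha\theta^{4/5}}\theta.$$

By Pinsker's inequality, their total variation distance is $O(\sqrt{1+R}\,\theta^{1/10})$.

Convexity gives $\varsigma(u\xi)\le\varsigma(\xi)+\alpha R$, and hence $\varsigma(u\xi)\le\varsigma(\xi)+\min\{\varsigma(u\xi),\alpha R\}$. Therefore

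$$\mathbb E\varsigma(u\xi)\le2\mathbb E\varsigma(\xi)+O\big(\alpha(1+R)^{3/2}\theta^{1/10}\big).$$

Integrate over $u$ and choose an outcome no larger than the mean. □

**LEMMA 5.** *Let $U$ be a value family on $[s,\nu]$ with terminal functions $F$. Center coordinates at a pair $z$ of primal and dual trajectories. Suppose $R_\nu\ge D(F;z_\nu)$ and $R\ge\mathbb E[R_\nu+\sum g(z)]$. If $(\xi,\pi)$ and $(\xi',\pi')$ are $U$-solutions from $x$ and $\lambda x$, with $1/2\le\lambda<1$, then*

$$\operatorname{Sh}_R^{U_s}(x,\lambda)\ge\mathbb E\Big(\tfrac15(1-\lambda)^2R_\nu-G^F(\xi_\nu,\pi_\nu')\Big)^+\ge0.$$

**PROOF.** In these coordinates we may take the stage costs to be the stage gaps against the dual part of $z$. They are convex and nonnegative, and equal $g(z)$ at zero. So the running cost of $\lambda\xi$ exceeds that of $\xi$ by at most $(1-\lambda)\sum g(z)$. Writing $\operatorname{Sh}_\nu=\operatorname{Sh}_{R_\nu}^F(\xi_\nu,\lambda)\ge0$, we get

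$$\operatorname{Sh}_R^{U_s}(x,\lambda)\ge\mathbb E\operatorname{Sh}_\nu+(U\text{-regret of }\lambda\xi)\ge\mathbb E\big[\operatorname{Sh}_\nu+G^F(\lambda\xi_\nu,\pi_\nu')\big].$$

With $\lambda'=(1+\lambda)/2$, we also have

$$G^F(\xi_\nu,\pi_\nu')+G^F(\lambda\xi_\nu,\pi_\nu')\ge F(\xi_\nu)+F(\lambda\xi_\nu)-2F(\lambda'\xi_\nu)\ge R_\nu\log\frac{\lambda'^2}\lambda-\operatorname{Sh}_\nu.$$

Since $\log(\lambda'^2/\lambda)\ge(1-\lambda)^2/5$, the claim follows. □

### 6.2 Windows do not stop while an error persists

A *persistent error* consists of two pairs $z^0,z^1$ of primal and dual trajectories and a stopping time $\tau^*$. Up to $\tau^*$, each pair has zero stage gaps, states of norm $2^{O(\Lambda)}$, and $G^A(z^i)\le K_1$. After $\tau^*$, each of the four trajectories continues optimally for $V$ or $V^*$.

A node is *active* if it is no later than $\tau^*$ and $[z^0,z^1]\ge1/K_1$ at it and at all earlier nodes of the trajectories. Let $\sigma^*$ be the first inactive time. From any active node, the four trajectories have $V$-regrets $\operatorname{poly}(K_1)$ by (8). The algorithm does not know them.

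**PROPOSITION 2.** *For every persistent error, every active node $s$ and $0\le\ell\le\Lambda$, the following hold.*

*$(C_\ell)$ Suppose $c\in\mathcal N$, the points $z_s^0,z_s^1$ are $K_1^2$-near $o(c)$, $t\le t_s+2^\ell$, and $\Pr_s(\sigma^*\le t)\le\delta$. Then there is a stopping time $\zeta\le t$ with $\Pr_s(\zeta=t)\ge0.9$ such that $[s,\zeta)$ is covered by at most $N$ pieces. Each is a single step or lies in the live part of a channel of $\mathcal L_\ell$ adopted in the run $(s,c,t)$ at a node where the window of step 1 succeeded.*

*$(R_\ell)$ Suppose $z_s^0,z_s^1$ are $K_3$-near a center $o$. With library $\mathcal L_\ell$ and any target at most $t_s+2^{\ell+1}$, Algorithm 1 fails at an active node with probability at most $\delta$.*

**PROOF.** Statement $(C_0)$ is trivial. We prove $(C_\ell)\Rightarrow(R_\ell)$ and $(R_{\ell-1})\Rightarrow(C_\ell)$.

**From $(C_\ell)$ to $(R_\ell)$.** First discard three events, each of probability at most $\delta/10$.

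- A test in step 1 fails. By (16) and propagation, the last channel's arrivals are $\operatorname{poly}(K_6)$-near $o_j$ in expectation. Markov's inequality and (16) then cover all the tests.
- The points $z^0,z^1$ are not $K_5^2$-near some $o_j$. Their expected sizes are $\operatorname{poly}(K_3)$, and there are at most $K_5$ junctions.
- An epoch has more than $\Lambda^2$ junctions. Averaging over the shortlist shows that step 4 halves its expected size.

Group the epochs into *attempts*, each beginning at an active junction $\sigma_j$. Call a dyadic interval of stages *safe* if the conditional probability that it contains $\sigma^*$ is at most $\delta$. Take the longest safe dyadic interval of length at most $2^\ell$ containing the next stage, and let $t$ be its end, capped at $T$. If none is safe, take the next stage alone, which is covered by a single step.

To apply $(C_\ell)$ we need a closer center. Write $o_j=(c_j,q_j)$ and $z^i=(x^i,p^i)$, and put

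$$\bar x=(x^0+x^1)/2,\qquad c'=\bar x+K_5^{-2}(c_j-\bar x).$$

By (4), all four gaps $G^A(x^i,p^{i'})$ are at most $2K_1$. Convexity then gives $G^A(c',p^i)=O(K_1)$ and

$$G^A(\bar x,\nabla A(c'))\le G^A(\bar x,p^0)+G^A(2c'-\bar x,p^0)=O(K_1).$$

Also $A(x^0)+A(x^1)-2A(\bar x)=O(K_1)$. Hence $z^0,z^1$ are $O(K_1)$-near $o(c')$. Finally, $\langle\nabla A(c')-p^0,c'-\bar x\rangle\ge-G^A(\bar x,p^0)$ shows that $o(c')$ is $\operatorname{poly}(K_5)$-near $o_j$.

Round $c'$ to $\mathcal N$ and apply $(C_\ell)$. The attempt lasts until the first later epoch that starts at or after $\zeta$. Call it *successful* if $\zeta=t$.

Consider a plan $\Pi_i$ or $\Pi_i'$ with $i\ge j$. By propagation and Lemma 2(a), it is in expectation $\operatorname{poly}(K_5)$-near $o_j$, then $o(c')$, and then any center $\hat o_k$ at which a channel of the cover starts by time $\sigma_i$. That channel starts $\operatorname{poly}(K_4)$-near $\hat o_k$. If it is live at $\sigma_i$, one more propagation bounds its expected size relative to $o_i$ by $\operatorname{poly}(K_5)$.

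There are $\operatorname{poly}(K_5)$ combinations of indices. So outside a further event of probability $\delta/10$, every channel of a cover is $K_6$-near at all junctions in its life. An epoch that starts in its piece keeps it on the shortlist, and therefore lasts to the end of that piece. Each attempt thus has at most $N$ epochs.

It remains to count attempts. Each succeeds with conditional probability at least $0.9$, and successful attempts use distinct dyadic intervals. At most three of these have length $2^\ell$. Every other one is an unsafe single stage or has an unsafe parent.

By Doob's inequality, an interval $\mathcal I$ ever becomes unsafe with probability at most $\Pr_s(\sigma^*\in\mathcal I)/\delta$. These bounds sum to at most $(\ell+1)/\delta$. So there are $O(\Lambda/\delta)$ attempts in expectation. Outside the discarded events, each has at most $N\Lambda^2$ junctions. The probability of using up $K_5$ junctions while active is therefore at most $\delta/10$, which proves $(R_\ell)$.

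**From $(R_{\ell-1})$ to $(C_\ell)$.** Fix one pass of Algorithm 2.

*Test trajectories.* For each $k<N$, take a solution from $c$ on $[s,r_k]$ with terminal functions $A$, and continue its two parts optimally for $V$ and $V^*$. Let $\bar z$ be the average of these solutions, and put $\tilde z^i=(1-\delta)z^i+\delta\bar z$.

Call $r_k$ *regular* if the following hold: it is active; its window in step 1 succeeded; and at $r_k$ these $N$ solutions and $z^0,z^1$ are $K_3$-near $\hat o_k$, with all mutual $A$-gaps at most $K_3$.

By $(R_{\ell-1})$ and propagation, $r_k$ is irregular with probability $O(K_3^{-1/2})$. A second use of $(R_{\ell-1})$ gives the same bound for the event $\nu_k<r_{k+1}$.

Gaps are convex in each argument, and $\Pr_s(\tau^*<t)\le\delta$. So the expected sum of the stage gaps of $\tilde z^i$ before $t$ is at most $\delta\operatorname{poly}(K_1)$. The same bound holds for $\mathbb E(G^A(\tilde z^i)-K_1)^+$ at any stopping time up to $t$.

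For a function $F$ at a node, define the potential

$$R(F)=\max\{1/(8K_1),\ D(F;\tilde z^0),\ D(F;\tilde z^1)\}.$$

At active nodes $[\tilde z^0,\tilde z^1]\ge1/(2K_1)$, so by Lemma 1(a) the first entry is redundant. Let $R_k=R(F_k)$, let $R_{\nu_k}$ be the potential of the terminal function of window $k$, and put

$$\bar R_k=\mathbb E_{r_k}\Big[R_{\nu_k}+\sum_{r_k\le n<\nu_k}\big(g(\tilde z^0)+g(\tilde z^1)\big)\Big].$$

*Localization.* Let $r_k$ be regular and center coordinates at $\tilde z^i$. We claim that

$$z=(x,p)\in\partial U',\quad[z,\tilde z^i]\ge0,\quad0\le\lambda\le1-1/\operatorname{poly}(K_3)\ \Longrightarrow\ \lambda x\in Z_{\operatorname{poly}(K_3)}(\hat o_k).\tag{17}$$

Indeed, (4) and Lemma 1(b) bound the gap of $x$ against the price of $\tilde z^i$ by $\operatorname{poly}(K_3)$. The weighted average of its gaps against the constituents of that price is larger by at most $K_3$. One constituent, of weight $\delta/N$, is an exact center $K_3$-near $\hat o_k$. So $x$ is $\operatorname{poly}(K_3)$-near $\hat o_k$. The point $\lambda x$ contains that same center with weight $(1-\lambda)\delta/N$, and Lemma 2(c) proves (17).

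*The potential hardly rises.* Suppose $z=(x,p)\in\partial U'$ has $e=[z,\tilde z^i]\ge\bar R_k$. By (4), $e\le\operatorname{poly}(K_3)$. Convexity, (17) and Lemma 5 give

$$\lambda(1-\lambda)e\le U'(\lambda^2x)-U'(\lambda x)\le\bar R_k\log(1/\lambda)+4\eta.$$

Taking $1-\lambda=1/\operatorname{poly}(K_3)$ yields $D(U';\tilde z^i)\le\bar R_k+\theta$. By (6), at regular nodes

$$R_k\le\bar R_k+(d+1)\theta.\tag{18}$$

*It falls unless a channel is adopted.* Suppose an open piece starts at a regular node with $\bar R_k\le K_2$ and $\Pr_{r_k}(\nu_k<r_{k+1})\le0.01$. We show that a channel is adopted if

$$R_k>\bar R_k+\theta-\theta^{4/5}.\tag{19}$$

Apply Lemma 4 to $U'$ and the maximizing $\tilde z^i$, with $R=\bar R_k+\theta$. The resulting $x$ has shortfall at most $\alpha^2\theta^{1/11}$. So $\varsigma(ux)\le R$ for some $u\ge1-\alpha/4$. By (17), both $(1-\alpha/2)x$ and $(1-\alpha)x$ lie in $Z_{\operatorname{poly}(K_3)}(\hat o_k)$.

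Between these two points the shortfall of $U$ is at most $\alpha^2\theta^{1/11}+4\eta$. Let $(\xi,\pi)$ and $(\xi',\pi')$ be solutions from them. Since $R_{\nu_k}\ge1/(8K_1)$, Lemma 5 gives $G^F(\xi,\pi')\ge\theta^{3/2}$ at $\nu_k$ with probability at least $0.999$, where $F$ is the terminal function.

Consider the candidate that starts from these two states and from their two prices mixed slightly with the price of $\hat o_k$. By Lemma 2, step 4 tries it, and the mixing can be so slight that each of its plans has initial $U$-gap at most $\theta^{20}$ against the corresponding solution and against its own partner. By Lemma 3(a), with probability at least $0.999$ these gaps and the remaining regrets stay below $\theta^{10}$, and all masses stay above $0.9$.

The function $F/\theta$ is self-concordant. By (7), gaps well below $\theta$ are comparable to squared distances in a common norm. The triangle inequality therefore gives $G^F(x^0,p^1)=\Omega(\theta^{3/2})$ for the candidate at $\nu_k$, with probability at least $0.998$.

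By Doob's inequality, the conditional probability of this event stays above $1/2$ with probability at least $0.996$. Lemma 3(a) then gives $G^U(x^0,p^1)=\Omega(\theta^{3/2})$ at all earlier nodes. By (4), $\langle p^1-p^0,x^1-x^0\rangle\ge\theta^2$ there.

Finally, each $\mathcal G_n^A$ is a nonnegative supermartingale starting below $\operatorname{poly}(K_4)$. So the candidate is live throughout the piece with probability at least $0.9$, and a channel is adopted.

*Counting pieces.* For each piece, let $e_k$ be the sum of $(d+1)\theta$, the stage gaps of $\tilde z^0,\tilde z^1$ on the piece, $R_k\mathbf 1\{r_k\text{ irregular}\}$ and $R_{\nu_k}\mathbf 1\{\nu_k<r_{k+1}\}$. By Lemma 1(a), $R_k=O(N^2+\max_iG^A(\tilde z^i))$. Our probability and gap bounds thus give $\mathbb E\sum_ke_k\le1$.

By (18), both $R_k$ and $\bar R_k$ are at most $\mathbb E_{r_k}[R_{k+1}+e_k]$. Hence $\bar R_k$ is dominated by the martingale $\mathbb E_n[R(A_t)+\sum_ke_k]$, whose mean is $O(K_1)$.

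Let $\zeta_0$ be the first start of a piece, in any pass, that is irregular, has $\bar R_k>K_2$, or has $\Pr_{r_k}(\nu_k<r_{k+1})>0.01$. The Markov and Doob inequalities give $\Pr_s(\zeta_0<t)\le0.01$.

If an open piece starts before $\zeta_0$ and adopts nothing, then (19) is false, so $R_k\le\mathbb E_{r_k}[R_{k+1}+e_k]-\theta^{4/5}$. Summing over $k$ shows that a pass has $O(K_1\theta^{-4/5})$ such pieces in expectation.

Let $n_i$ be the expected number of open pieces starting before $\zeta_0$ in pass $i$. An adopted channel leaves a remainder with probability at most $1/4$. Thus $n_{i+1}\le n_i/2+O(K_1\theta^{-4/5})$. The expected total number of pieces starting before $\zeta_0$ is then $O(\Lambda K_1\theta^{-4/5})\le N/100$.

Each pass halves the lengths of open pieces, so none remains after $\ell$ passes. Take $\zeta$ to be the earliest of $t$, $\zeta_0$ and the start of the $N$-th piece. This proves $(C_\ell)$. □

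### 6.3 Proof of Theorem 2

Fix $s$ and $c$ in step 2 of Algorithm 3, and let $\tau^*$ be the end of the window. We claim that $U_s^c-V_s$ varies by at most $1/11$ on $Z_{K_0}(o(c))$.

Suppose not. This set is star-shaped about $c$. Lemmas 2(a), 2(b) and 1(c) then give $z^0\in\partial V_s$ and $z^1\in\partial U_s^c$, both $\operatorname{poly}(K_0)$-near $o(c)$, with $[z^0,z^1]\ge2/K_1$. Extend them as solutions up to $\tau^*$. By (5) and Lemma 1, they define a persistent error.

Up to $\tau^*$, $[z^0,z^1]$ is a submartingale bounded above by $1$. So $\tau^*$ is active with probability at least $1/K_1$. No leaf is active, since $W=V$ there. Thus Algorithm 1 fails at an active node with probability at least $1/K_1>\delta$. This contradicts $(R_\Lambda)$ and proves the claim.

It follows that $V_s$ qualifies in step 3, so $W_s'$ exists. Moreover $W_s'-V_s$ varies by at most $1/5$ on each set $Z_{K_0}(o(c))$.

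Let $z\in\partial V_s$ and $z'\in\partial W_s'$ have $e=[z,z']>0$. Both functions are in $\mathcal C_0$, so the midpoint of the two states has norm at most $2\kappa$. By (4) and Lemma 1(b), all four $A$-gaps between these states and prices are $\operatorname{poly}(\Lambda)$. By convexity, the middle half of the segment joining the states lies in $Z_{K_0}(o(c))$, where $c$ is the grid point nearest the midpoint.

Along the segment, $V_s-W_s'$ has slope at least $e$. It therefore changes by at least $e/2$ on the middle half, and $e\le2/5$. So $D(W_s',V_s)\le1/2$, which completes the task set in Section 4.1 and the induction on $d$. □

## 7 Summary of contributions

For convex stochastic programs with bounded Lipschitz costs and a fixed number of state variables, the number of scenarios required is at most quasi-polynomial in the horizon and the inverse accuracy. No independence, Markov or mixing assumption is needed.

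For capacity planning under Assumption A with a fixed number of resources, the Huang–Ahmed guarantee can thus be attained up to $\varepsilon$, and the VMS estimated to that accuracy, without constructing the scenario tree.

The result concerns sample complexity. We have not bounded the arithmetic performed at a node, the exponent $C_d$ grows rapidly with $d$, and the algorithm is not proposed for practical use.
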